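# Sufficient and Necessary Fritz John Type Criteria for Unique Relaxed Minimizers of Corank One, Including Abnormal Ones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Fritz John multiplier of a fixed end point control problem proves optimality if it is the gradient, along the trajectory, of a verification function of time, state and accumulated cost. This criterion contains the known pseudoconvexity criterion when the cost multiplier is positive, and it remains effective when that multiplier vanishes. We prove a converse for $C^1$ data. Assume that the constraint set is compact, that the mixed constraints satisfy the classical rank condition over the trajectory, and that the multipliers lie on one line. If the process is the unique optimum among relaxed processes, then one of its multipliers extends to a global $C^1$ verification function. Neither convexity nor normality is assumed, and in the abnormal case no Lipschitz Krotov function exists. Examples show that the corank and uniqueness assumptions cannot be dropped. Duality theorems and a version for nonlinear programs follow.

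**Keywords:** Sufficient Optimality Criteria; Control Problem; Abnormal Minimizer; Verification Function; Fritz John Type Dual

## 1. Introduction

Control problems with prescribed initial and final states occur in motion planning, orbit transfer and production scheduling. The final state cannot always be moved freely by small changes of the control, and the multiplier of the cost may then have to vanish. Montgomery [2] showed that such abnormal minimizers occur even among shortest paths. For them the Fritz John conditions hold and the Karush-Kuhn-Tucker conditions fail.

The sufficiency theorems of Mangasarian [3] and of Leitmann and Stalford [4] need a positive cost multiplier. Husain and Srivastav [1, Theorem 1] gave a Fritz John version under pseudoconvexity, semi-strict pseudoconvexity and quasiconvexity of three integral functionals. When the cost multiplier vanishes, however, their hypotheses either leave only one feasible process or do not imply optimality (Proposition 4). The invexity conditions of [5,6] characterize problems in which all extremals are optimal, so they do not apply once some extremal is not.

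Verification functions, due to Carathéodory and Krotov [7], test a single process. Dykhta [8] developed them as sufficient conditions without normality. In the converse direction, Clarke and Vinter [9] obtained local Lipschitz verification functions under calmness, which implies that a normal multiplier exists. Vinter [10] expressed the relaxed value as a supremum over smooth functions, in general not attained [11]. Fathi and Siconolfi [12] and Bernard [13] constructed exact $C^1$ and $C^{1,1}$ subsolutions for Tonelli Hamiltonians, which have no abnormal extremals. Converse theorems for barrier functions, such as [15], do not produce a nonzero multiplier. The closest geometric result we know is due to Trélat [14]. For control-affine systems with quadratic cost, he proved a tangency property of the level sets of the value function at a corank one abnormal minimizer.

We replace the hypotheses of [1, Theorem 1] by the requirement that the multiplier extend to a verification function. Sufficiency (Theorem 1) then follows by the classical argument. The main result, Theorem 2, shows that this requirement is also necessary for a unique relaxed minimizer of corank one, under compactness and a rank condition. Its new content is the abnormal case, for which we know no earlier converse of this kind.

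The key step is a separation result (Proposition 3). For a normal multiplier it amounts to the known differentiability of the value function when the solution and the multiplier are unique [16]. The remaining steps use exact penalization [16], sensitivity along unique optimal trajectories [17], and the smoothing of strict subsolutions [12].

## 2. Control Problem and Related Preliminaries

Let $I=[a,b]$. Let $f,g,h$ be $C^1$ functions of $(t,x,u)\in\mathbb R\times\mathbb R^n\times\mathbb R^m$ with values in $\mathbb R$, $\mathbb R^p$, $\mathbb R^n$ respectively. We consider

**(CP):** Minimize $J=\int_I f(t,x,u)\,dt$ subject to
$$x(a)=\alpha,\quad x(b)=\beta, \tag{1}$$
$$\dot x=h(t,x,u), \tag{2}$$
$$g(t,x,u)\le 0. \tag{3}$$

A *process* is a Lipschitz $x$ and a bounded measurable $u$ satisfying (2) and (3) almost everywhere. It is *feasible* if (1) holds. Put $F=(h,f)$, $\kappa=(0,\dots,0,1)\in\mathbb R^{n+1}$, and
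$$G=\{(t,x,u):t\in I,\ g(t,x,u)\le0\},\qquad U(t,x)=\{u:(t,x,u)\in G\},$$
$$K(t,x)=\operatorname{co}F(t,x,U(t,x)).$$

A *relaxed process* $(x,\mu)$ uses a measurable family of probability measures $\mu_t$ on $U(t,x(t))$, with uniformly bounded supports, and averages $h$ and $f$ against them. Its *extended trajectory* is $\xi=(x,c)$, where $c(t)$ is the cost accumulated up to time $t$. Unless another initial point is given, $c(a)=0$.

Throughout, $(\bar x,\bar u)$ is a feasible process with cost $\bar J$ and extended trajectory $\bar\xi=(\bar x,\bar c)$. The graph of $\bar\xi$ is $\Gamma$. A *Fritz John multiplier* is a triple $(r,y,z)$, with $r\in\mathbb R$, $y$ bounded measurable and $z$ Lipschitz, such that almost everywhere along $(\bar x,\bar u)$
$$rf_x+y^Tg_x+z^Th_x+\dot z^T=0, \tag{4}$$
$$rf_u+y^Tg_u+z^Th_u=0, \tag{5}$$
$$y^Tg=0,\qquad (r,y)\ge0, \tag{6}$$
$$(r,y(t),z(t))\ne0. \tag{7}$$
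It is *abnormal* if $r=0$. It satisfies the *minimum condition* if, for almost every $t$,
$$\bar u(t)\ \text{ minimizes }\ (rf+z(t)^Th)(t,\bar x(t),\cdot)\ \text{ on }\ U(t,\bar x(t)). \tag{8}$$

The following hypotheses are not needed for sufficiency or weak duality.

- **(H1)** $G$ is compact.
- **(H2)** At every point $(t,\bar x(t),u)\in G$, the $u$-gradients of the active constraints are linearly independent.
- **(H3)** (*Corank one.*) The Fritz John multipliers satisfying (8) lie on one line through the origin.

If the controls are uniformly bounded and $h$ has linear growth, (H1) is obtained by adding a constraint $|x|^2\le C$ that is never active. Hypothesis (H2) does not involve (1) or (2), so it does not imply normality.

Under (H1) we use three standard facts [18,19], also on subintervals of $I$.

- **(S1)** The solutions of $\dot\xi\in K(t,x)$ are the extended trajectories of relaxed processes. Every sequence of relaxed processes has a subsequence converging to a relaxed process, uniformly in $x$ and as Young measures in $\mu$. If the limit is $(\bar x,\bar u)$, then $\iint|u-\bar u(t)|\,d\mu^k_t\,dt\to0$.
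- **(S2)** Let $d(t,x,v)$ be the distance from $(t,x,v)$ to the graph of $K$. If equi-Lipschitz arcs $\xi_k$ converge uniformly and $\int d(t,x_k,\dot\xi_k)\,dt\to0$, then the limit solves $\dot\xi\in K(t,x)$.
- **(S3)** (Filippov.) Let $K$ be Lipschitz with nonempty values on a tube about an arc $\xi$, and put $\delta=\int\operatorname{dist}(\dot\xi,K(t,x))\,dt$. If $\delta$ is small relative to the radius of the tube, some solution with the same initial point lies within $C\delta$ of $\xi$. Here $C$ depends only on the Lipschitz constant and $b-a$.

**Proposition 1 (Admissible Fields).** Assume (H1) and (H2). There are a tube $T=\{(t,x):t\in I,\ |x-\bar x(t)|\le\sigma\}$ with $\sigma>0$, a convex set $\mathcal X$ of maps $T\to\mathbb R^{n+1}$, and $\bar X\in\mathcal X$ with $\bar X(t,\bar x(t))=\dot{\bar\xi}(t)$ almost everywhere, for which (a)–(d) hold. We write
$$A(t)=\bar X_\xi(t,\bar x(t)),\qquad \|X\|=\int_I(|X|+|X_\xi|)(t,\bar x(t))\,dt,$$
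where the Jacobian $X_\xi$ has zero last column.

(a) $K$ is Lipschitz with nonempty values on $T$. Each $X\in\mathcal X$ is a selection of $K$, measurable in $t$ and $C^1$ in $x$. The Jacobians have a common bound and a common modulus of continuity in $x$.

(b) For each measurable $u(t)\in U(t,\bar x(t))$, some $X\in\mathcal X$ satisfies $X(t,\bar x(t))=F(t,\bar x(t),u(t))$.

(c) Each relaxed process in $T$ solves $\dot\xi=X(t,x)$ for some $X\in\mathcal X$, called its *tracking field*. If relaxed processes converge to $(\bar x,\bar u)$, their tracking fields satisfy $\|X_k-\bar X\|\to0$.

(d) Let $\psi=(z,r)$ be a nonzero solution of $\dot\psi=-A^T\psi$ with $r\ge0$ that satisfies (8). Then $(r,y,z)$ is a Fritz John multiplier for some $y$.

**Proof:** At a point $(t,\bar x(t),u)\in G$, complete the active constraints by linear functions of $u$ to a map $\Theta$ into $\mathbb R^m$ with $\Theta_u$ invertible. Near this point the equation $\Theta(t,x,u)=\theta$ has a $C^1$ solution $u=k(t,x,\theta)$, and the other constraints stay negative. Hence, for $(t,x,u)\in G$ near the point and $(t',x')\in I\times\mathbb R^n$ near $(t,x)$,
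$$k(t',x',\Theta(t,x,u))\in U(t',x'). \tag{9}$$

By compactness, for small $\sigma$, finitely many open sets $O_i$ with such maps $\Theta_i,k_i$ cover the part of $G$ over $T$. We may arrange that (9) holds on $O_i\cap G$ whenever $|(t',x')-(t,x)|\le2\sigma$, with all arguments in a compact part of the domain of $k_i$. Then $U$ and $K$ are Lipschitz with nonempty values on $T$.

The maps
$$F_{i,t,x,u}(x')=F\big(t,x',k_i(t,x',\Theta_i(t,x,u))\big)$$
have Jacobians with a common bound and a common modulus of continuity. Let $\mathcal X$ consist of all selections of $K$ on $T$, measurable in $t$ and $C^1$ in $x$, with this bound and modulus. This gives (a) and (b).

Let $i(t)$ be the least index with $(t,\bar x(t),\bar u(t))\in O_i$, and put $\bar X(t,\cdot)=F_{i(t),t,\bar x(t),\bar u(t)}$. For a relaxed process in $T$ put
$$X(t,\cdot)=\int F_{j,t,x(t),u}\,d\mu_t(u).$$
Here $j=i(t)$ if $(t,x(t),u)\in O_{i(t)}$, and otherwise $j$ is the least index with $(t,x(t),u)\in O_j$. For processes converging to $(\bar x,\bar u)$, every subsequence has a further subsequence with $\mu^k_t\to\delta_{\bar u(t)}$ almost everywhere. Since $O_{i(t)}$ is open, bounded convergence gives (c).

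For (d), conditions (8) and (H2) give a unique $y(t)$ satisfying (5) and (6). It is measurable, and it is bounded by compactness. Along the feedback $k_{i(t)}$ that defines $\bar X$, each active constraint stays zero, so $y^T(g_x+g_uk_x)=0$. By (5), $(rf_u+z^Th_u)k_x=y^Tg_x$. Thus $\dot\psi=-A^T\psi$ gives (4). Finally $\psi$ never vanishes, which gives (7). ∎

The next statement is standard; compare [12,20].

**Proposition 2 (Smoothing).** Let $Z$ be $\mathbb R^{n+1}$ or $I\times\mathbb R^{n+1}$, and let $Z_0\subset Z$ be a compact null set. Let $V$ be locally Lipschitz on $Z$, and suppose that its gradient, defined almost everywhere, has a limit at each point of $Z_0$. Let $\varepsilon>0$ be continuous on $Z\setminus Z_0$. Then there is $W\in C^1(Z)$, of class $C^\infty$ off $Z_0$, such that:

(a) on $Z_0$, $W=V$ and $\nabla W$ is the limit of $\nabla V$;

(b) for $q\notin Z_0$, $|W(q)-V(q)|<\varepsilon(q)$, and $\nabla W(q)$ is within $\varepsilon(q)$ of the closed convex hull of the values of $\nabla V$ on the ball $B(q,\varepsilon(q))$.

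**Proof:** We may assume $\varepsilon\le\operatorname{dist}(\cdot,Z_0)^2$. Take a locally finite smooth partition of unity $(\chi_j)$ on $Z\setminus Z_0$ with small compact supports. Put $W=\sum\chi_j(V*\rho_j)$ off $Z_0$, where the mollifiers $\rho_j$ are one-sided in $t$ near $a$ and $b$. Since
$$\nabla W=\sum\chi_j(\nabla V*\rho_j)+\sum(V*\rho_j-V)\nabla\chi_j,$$
part (b) holds when the supports of the $\rho_j$ are small enough.

Put $W=V$ on $Z_0$. The limit assumption makes $V$ differentiable on $Z_0$. Hence so is $W$, with the same gradient, because $|W-V|\le\operatorname{dist}(\cdot,Z_0)^2$. Continuity of $\nabla W$ at $Z_0$ follows from (b). ∎

In the following proposition, $e$ plays the role of the end point map and $w$ that of its first variation. The variations may generate only a hyperplane, and that hyperplane may contain the ray $R$. Linearization alone then does not separate $E$ from $R$.

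**Proposition 3 (Separation in Corank One).** Let $E\subset\mathbb R^{n+1}$ be closed, let $\bar e\in E$, and let $R=\{\bar e-s\kappa:s>0\}$ be disjoint from $E$. Let $\mathcal P$ be a convex set with convex subsets $\mathcal P_\varepsilon$ increasing in $\varepsilon>0$. Let $e,w:\mathcal P\to\mathbb R^{n+1}$ satisfy the following.

- **(A1)** $e$ is continuous on segments, and $\sup_{\mathcal P_\varepsilon}|e-\bar e|\to0$ as $\varepsilon\to0$.
- **(A2)** For each $\varepsilon$, the set $e(\mathcal P_\varepsilon)$ contains all points of $E$ sufficiently near $\bar e$.
- **(A3)** Given $Y_1,\dots,Y_l\in\mathcal P$ and $\delta>0$, there is $\varepsilon\in(0,1]$ such that, for every $X\in\mathcal P_\varepsilon$, the map
$$\lambda\mapsto e\Big(X+\sum\lambda_i(Y_i-X)\Big),\qquad\lambda_i\ge0,\quad\sum\lambda_i\le\varepsilon,$$
takes values in $E$ and differs from $\sum\lambda_iw(Y_i)$ by a $\delta$-Lipschitz map.
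- **(A4)** The vectors $\nu$ with $\nu\cdot w(Y)\ge0$ for all $Y\in\mathcal P$ lie on one line.

Then there is a bounded Lipschitz function $\varphi\in C^1(\mathbb R^{n+1})$ with
$$\varphi(\bar e)=0,\qquad\nabla\varphi(\bar e)\ne0,\qquad\varphi>0\text{ on }E\setminus\{\bar e\},\qquad\varphi<0\text{ on }R. \tag{10}$$
Moreover, $\operatorname{dist}(\bar e+sq,E)=o(s)$ for every $q\perp\nabla\varphi(\bar e)$.

**Proof:** Translate so that $\bar e=0$. Let the unit vector $\nu$ span the line in (A4). Write points as $(q,\tau)$, where $q$ is the orthogonal projection $\Pi$ onto $\nu^\perp$ and $\tau$ is the component along $\nu$. By the bipolar theorem, the closed convex cone generated by $w(\mathcal P)$ contains $\nu^\perp$.

*Step 1: Near $0$, the set $E$ is covered by nearly flat graphs.* Fix $0<\delta\le1/4$. Approximate each vector of an orthonormal basis of $\nu^\perp$, and its negative, by nonnegative combinations of finitely many $w(Y_i)$. Using the positive and negative parts of the coordinates of $q$, we get a Lipschitz map $\lambda:\nu^\perp\to\mathbb R^l_+$ with $\lambda(0)=0$ such that $\sum\lambda_i(q)w(Y_i)-q$ is $\delta/2$-Lipschitz.

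By (A3) there are $\rho,\varepsilon>0$ such that, for $X\in\mathcal P_\varepsilon$, the map
$$e_X(q)=e\Big(X+\sum\lambda_i(q)(Y_i-X)\Big),\qquad|q|\le3\rho,$$
takes values in $E$, and $e_X(q)-q$ is $\delta$-Lipschitz. Decrease $\varepsilon$ so that $|e|\le\rho$ on $\mathcal P_\varepsilon$.

For $|q'|\le\rho$, the map $q\mapsto q'+q-\Pi e_X(q)$ is a $\delta$-contraction of the ball $|q|\le3\rho$ into itself. Let $q_X(q')$ be its fixed point, and put $\gamma_X(q')=\nu\cdot e_X(q_X(q'))$. Then:

- $\gamma_X$ is Lipschitz on $|q'|\le\rho$ with constant $\delta/(1-\delta)\le2\delta$;
- its graph lies in $E$ and passes through $e(X)$, since $q_X(\Pi e(X))=0$;
- by (A1), $\gamma_X(q')$ is continuous as $X$ moves along a segment in $\mathcal P_\varepsilon$.

*Step 2: All graphs pass on the same side of $R$.* Take $\delta=1/4$. No graph meets $R$, so $\gamma_X(-s\Pi\kappa)+s\,\nu\cdot\kappa\ne0$ for $X\in\mathcal P_\varepsilon$ and $0<s\le\rho$. This quantity is continuous in $s$ and along segments in $X$. Since $\mathcal P_\varepsilon$ is convex, its sign is constant. Replacing $\nu$ by $-\nu$ if necessary, we have
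$$\gamma_X(-s\Pi\kappa)>-s\,\nu\cdot\kappa\qquad(X\in\mathcal P_\varepsilon,\ 0<s\le\rho). \tag{11}$$
In particular $\gamma_X(0)\ge0$.

*Step 3: The lower envelope.* By (A2), choose a closed ball $B$ about $0$ with $E\cap B\subset e(\mathcal P_\varepsilon)$. Every point of $E\cap B$ lies on a $\frac12$-Lipschitz graph with $\gamma_X(0)\ge0$, so it satisfies $\tau\ge-|q|/2$. One of the graphs passes through $0$. Therefore
$$\gamma(q)=\min\{\tau:(q,\tau)\in E\cap B\}$$
is defined for small $q$, and $|\gamma(q)|\le|q|/2$.

Near $0$, the function $\tau-\gamma(q)$ is nonnegative on $E$. It is negative on $R$ by (11), because each point $(q,\gamma(q))$ lies on one of the graphs.

Now apply Step 1 with an arbitrary $\delta$. For small $q_1$, (A2) puts $(q_1,\gamma(q_1))$ on a $2\delta$-Lipschitz graph contained in $E$. Over small $q_2$ this graph stays in $B$, so $\gamma(q_2)\le\gamma(q_1)+2\delta|q_2-q_1|$. Thus the Lipschitz constant of $\gamma$ on a ball about $0$ tends to zero with the radius.

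*Step 4: The function $\varphi$.* Let $\chi\ge0$ be a smooth cut-off with small support, equal to $1$ near $0$. Put
$$\Phi=\chi\,(\tau-\gamma(q))+\min\{1,\operatorname{dist}(\cdot,R)^2\}-\min\{1,\operatorname{dist}(\cdot,E)^2\}.$$
This function is bounded and Lipschitz, vanishes at $0$, and has the signs required in (10). Its gradient tends to $\nu$ at $0$. Apply Proposition 2 with $Z_0=\{0\}$ and tolerance $\min\{1,|\Phi|+\operatorname{dist}(\cdot,E\cup R)\}$. This gives $\varphi$ with $\nabla\varphi(0)=\nu$. The last assertion holds because $(sq,\gamma(sq))\in E$ and $\gamma(sq)=o(s)$. ∎

## 3. Sufficiency and Necessity of Fritz John Type Optimality Criteria

We first define the property that replaces generalized convexity.

**Definitions:** 1) Let $W(t,x,c)$ be continuous on $I\times\mathbb R^{n+1}$, and $C^1$ over each closed interval of a finite partition of $I$. It is a *verification function* for $(\bar x,\bar u)$ if
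$$\mathcal LW:=W_t+W_x\cdot h+W_cf\ge0\quad\text{for }(t,x,u)\in G,\ c\in\mathbb R, \tag{12}$$
apart from the partition times, and
$$W(b,\beta,c)<W(a,\alpha,0)\quad\text{for all }c<\bar J. \tag{13}$$
It is *strict* if the inequality (12) is strict whenever $(t,x,c)\notin\Gamma$.

2) A Fritz John multiplier $(r,y,z)$ *extends to* $W$ if $(W_x,W_c)(t,\bar\xi(t))=(z(t),r)$ on $I$.

**Theorem 1 (Sufficiency):** If a Fritz John multiplier of $(\bar x,\bar u)$ extends to a verification function $W$, then $(\bar x,\bar u)$ is optimal among all feasible relaxed processes. If $W$ is strict, every optimal relaxed process has extended trajectory $\bar\xi$.

**Proof:** For a feasible relaxed process with cost $J$,
$$W(b,\beta,J)-W(a,\alpha,0)=\iint\mathcal LW\,d\mu_t\,dt\ge0. \tag{14}$$
Hence $J\ge\bar J$ by (13). If $J=\bar J$, the left side is at most zero by (13) and continuity, so the integral vanishes. For strict $W$ this forces $\xi=\bar\xi$. ∎

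This proof does not use the nontriviality condition (7). As in the Fritz John rule itself, securing that condition is the substance of the converse, which is our main result.

**Theorem 2 (Necessity and Sufficiency in Corank One):** Assume (H1)–(H3). The following are equivalent.

(i) $(\bar x,\bar u)$ is the unique optimal relaxed process of (CP).

(ii) Some Fritz John multiplier extends to a strict verification function $W\in C^1(I\times\mathbb R^{n+1})$, and no relaxed control other than $\bar u$ generates $\bar\xi$.

In that case $W$ can be chosen $C^\infty$ off $\Gamma$, with a multiplier that satisfies (8) and has $(z(t),r)\ne0$ for every $t$.

**Proof:** Theorem 1 shows that (ii) implies (i). Assume (i). The second clause of (ii) is immediate, so it remains to construct $W$.

*Step 1: A terminal function.* Put $\bar e=(\beta,\bar J)$ and
$$E=\{\xi(b)+s\kappa:\ \dot\xi\in K(t,x),\ \xi(a)=(\alpha,0),\ s\ge0\}.$$
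This set is closed by (S1), and it misses $R$ by optimality.

Extend each $X\in\mathcal X$ outside $T$ by projecting $x$ onto the ball $|x-\bar x(t)|\le\sigma$. Let $\xi_X$ be its trajectory from $(\alpha,0)$. Gronwall's inequality gives $|\xi_X-\bar\xi|\le C\|X-\bar X\|$. So for small $\|X-\bar X\|$ the trajectory stays strictly inside the tube and solves $\dot\xi\in K(t,x)$.

Let $M(t,s)$ be the transition matrix of $A$. Define
$$\mathcal P=\mathcal X\times[0,1],\qquad\mathcal P_\varepsilon=\{(X,s)\in\mathcal P:\|X-\bar X\|\le\varepsilon,\ s\le\varepsilon\},$$
$$e(X,s)=\xi_X(b)+s\kappa,\qquad w(Y,s)=\int_IM(b,t)(Y-\bar X)(t,\bar x(t))\,dt+s\kappa.$$
Condition (A1) follows from Gronwall's inequality.

For (A2), let points $\xi_k(b)+s_k\kappa$ of $E$ tend to $\bar e$. Every limit of the corresponding processes is feasible with cost at most $\bar J$, so it is $(\bar x,\bar u)$. Hence $s_k\to0$, and Proposition 1(c) puts these points in $e(\mathcal P_\varepsilon)$ for large $k$.

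For (A3), take $(Y_i,s_i)\in\mathcal P$ and $(X,s)\in\mathcal P_\varepsilon$, and put $X^\lambda=X+\sum\lambda_i(Y_i-X)$. Then $\|X^\lambda-\bar X\|\le C\varepsilon$, so the map in (A3) takes values in $E$ for small $\varepsilon$. Its derivative with respect to $\lambda_i$ is
$$\int_IM^\lambda(b,t)(Y_i-X)(t,x^\lambda(t))\,dt+(s_i-s)\kappa.$$
Here $x^\lambda$ is the state generated by $X^\lambda$, and $M^\lambda$ is the transition matrix of $X^\lambda_\xi(t,x^\lambda(t))$. By Proposition 1(a), this Jacobian tends to $A$ in $L^1$, uniformly as $\varepsilon\to0$. So the derivative tends uniformly to $w(Y_i,s_i)$.

For (A4), let $\nu\ne0$ satisfy $\nu\cdot w\ge0$ on $\mathcal P$, and put $(z(t),r)=M(b,t)^T\nu$. Testing with $(\bar X,1)$ gives $r\ge0$. Next apply Proposition 1(b) to a measurable minimizer of $rf+z^Th$ over $U(t,\bar x(t))$. Testing with the resulting field and $s=0$ gives (8). By Proposition 1(d), $\nu=(z(b),r)$ for a Fritz John multiplier satisfying (8). Now (H3) gives (A4).

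Proposition 3 provides $\varphi$ satisfying (10). Put $\psi(t)=(z(t),r)=M(b,t)^T\nabla\varphi(\bar e)$. Then $\psi$ never vanishes, and $r\ge0$ because $\varphi<0$ on $R$.

*Step 2: Room for a strict inequality.* For $\rho>0$, consider the infimum of $\varphi(\xi(b))$ over relaxed trajectories from $(\alpha,0)$ with $\sup|\xi-\bar\xi|\ge\rho$. It is nondecreasing in $\rho$, and it is positive by (S1), (10) and (i).

Choose a bounded, Lipschitz, nondecreasing $C^1$ function $\eta_0$ on $[0,\infty)$ with $\eta_0(0)=\eta_0'(0)=0$, such that $2(b-a)\eta_0(\rho)$ is positive and below this infimum for every $\rho>0$. Put $\eta(t,\xi)=\eta_0(|\xi-\bar\xi(t)|)$. Every relaxed trajectory from $(\alpha,0)$ then satisfies
$$\int_I\eta(t,\xi(t))\,dt\le\tfrac12\varphi(\xi(b)). \tag{15}$$

Define
$$V(t_0,\xi_0)=\min\Big\{\varphi(\xi(b))-\int_{t_0}^b\eta\,dt:\ \dot\xi\in K(t,x),\ \xi(t_0)=\xi_0\Big\},$$
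with $\min\emptyset=+\infty$. A trajectory starting on $\Gamma$ can be preceded by $\bar\xi$. Hence (15) shows that $V=0$ on $\Gamma$, and that the only minimizer there is the remaining part of $(\bar x,\bar u)$. Following the field $\bar X$ shows that $\limsup V\le0$ at each point of $\Gamma$.

*Step 3: Exact penalization.* Let $L=\max_G|F|$. For $N>0$ define
$$V_N(t_0,\xi_0)=\inf\Big\{\varphi(\xi(b))+\int_{t_0}^b\big(N\,d(t,x,\dot\xi)-\eta\big)\,dt\Big\},$$
where the infimum is over all $L$-Lipschitz arcs with $\xi(t_0)=\xi_0$. Then $V_N\le V$. Translating, shortening and prolonging arcs shows that $V_N$ is locally Lipschitz. Arcs that begin with a straight segment show that, at interior points of differentiability,
$$\nabla V_N\cdot(1,v)\ge\eta-N\,d(t,x,v)\qquad(|v|\le L). \tag{16}$$

We claim that $V_N=V$ near $\Gamma$ for some $N$. Otherwise, for each integer $N$ there are a point $q_N$ within $1/N$ of $\Gamma$ and an arc $\xi_N$ from $q_N$ with penalized cost less than $V(q_N)$. Since $\limsup V(q_N)\le0$ and $\varphi,\eta$ are bounded, $\delta_N=\int d(t,x_N,\dot\xi_N)\,dt$ tends to zero. By (S2), a subsequence converges to a relaxed trajectory starting on $\Gamma$ with $\varphi(\xi(b))-\int\eta\le0$. By Step 2 this trajectory is part of $\bar\xi$.

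For large $N$ in the subsequence, $\xi_N$ therefore lies in the tube of radius $\sigma/2$. There $\operatorname{dist}(v,K(t,x))\le C\,d(t,x,v)$ for $|v|\le L$, since $K$ is Lipschitz on $T$. By (S3), a relaxed trajectory from $q_N$ lies within $C'\delta_N$ of $\xi_N$. Hence $V(q_N)$ is at most the penalized cost of $\xi_N$ plus $(C''-N)\delta_N$, with $C''$ independent of $N$. This is a contradiction for $N\ge C''$. Fix $N$ as in the claim.

*Step 4: The gradient has a limit on $\Gamma$.* Let $q_k$, with time coordinates $t_k$, be interior points of differentiability of $V_N$ tending to $(t_0,\bar\xi(t_0))$. For large $k$, $V_N=V$ near $q_k$. By (S1) and Step 2, minimizing processes for $V(q_k)$ converge to the remaining part of $(\bar x,\bar u)$. Let $\xi_k$ be their extended trajectories and $X_k$ their tracking fields.

Following $X_k$ from nearby states at time $t_k$ gives a $C^1$ upper bound for $V(t_k,\cdot)$ that is exact at $q_k$. Therefore $V_\xi(q_k)=\psi_k(t_k)$, where
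$$\dot\psi_k=-(X_k)_\xi(t,x_k(t))^T\psi_k+\eta_\xi(t,\xi_k(t)),\qquad\psi_k(b)=\nabla\varphi(\xi_k(b)).$$
The Jacobians tend to $A$ in $L^1$, and $\eta_\xi(t,\xi_k(t))\to0$ uniformly. Thus $V_\xi(q_k)\to\psi(t_0)$.

Along $\xi_k$, the increment of $V$ equals the integral of $\eta$. Any cluster point $v$ of the difference quotients of $\xi_k$ at $t_k$ lies in $K(t_k,x_k(t_k))$, so it gives equality in (16). Consequently
$$V_t(q_k)=\eta(q_k)-\min\{V_\xi(q_k)\cdot v:v\in K(t_k,x_k(t_k))\}.$$
Since $K$ is continuous on $T$, this tends to $-\min\{\psi(t_0)\cdot v:v\in K(t_0,\bar x(t_0))\}$.

*Step 5: Smoothing.* Apply Proposition 2 to $V_N$ with $Z_0=\Gamma$. We obtain $W\in C^1$, of class $C^\infty$ off $\Gamma$, with $W=0$ and $W_\xi=\psi$ on $\Gamma$.

For $(t,x,u)\in G$ we have $d(t,x,F(t,x,u))=0$. Since $d$ and $\eta$ are Lipschitz, (16) gives $\mathcal LW\ge\eta-C\varepsilon$ off $\Gamma$. Choose the tolerance $\varepsilon$ so that $C\varepsilon\le\eta/2$, and so that $\varepsilon<|\varphi|$ on $\{b\}\times R$. Then (12) holds strictly off $\Gamma$, and it holds on $\Gamma$ by continuity in $c$. Since $V_N(b,\cdot)=\varphi$, condition (13) holds too.

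Finally, $W$ is constant along $\bar\xi$, so $\mathcal LW=0$ along $(\bar\xi,\bar u)$ almost everywhere. Together with (12) this gives (8). Proposition 1(d) now supplies $y$. ∎

For the following class of problems, relaxed controls disappear from the statement.

**Corollary 1:** Assume (H1)–(H3). As functions of $u$, let $h$ be affine, each $g_j$ convex and $f$ strictly convex. Then $(\bar x,\bar u)$ is the unique optimal solution of (CP) if and only if some Fritz John multiplier extends to a strict $C^1$ verification function.

**Proof:** Replacing $\mu_t$ by its barycentre preserves $x$ and (3). It strictly lowers the cost unless $\mu_t$ is a Dirac measure almost everywhere. So unique optimality for (CP) is equivalent to (i).

If $(\bar x,\bar u)$ is optimal and $\mu$ generates $\bar\xi$, then $(\mu+\delta_{\bar u})/2$ is optimal and hence Dirac. Thus $\mu=\delta_{\bar u}$, and the second clause of (ii) follows from the first. ∎

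After inactive bounds are placed on $x$ and $u$, this applies to sub-Riemannian energy minimizers in $\mathbb R^n$ that are unique, strictly abnormal and of corank one.

We now compare the criterion with [1, Theorem 1]. The argument for part (a) is in the spirit of the theorem of Debreu and Koopmans on quasiconvex sums [21].

**Proposition 4 (Comparison).** Let $\bar u$ and the multiplier $(r,y,z)$ be piecewise smooth. Suppose that at $(\bar x,\bar u)$, among pairs satisfying (1):

- $\int f\,dt$ is pseudoconvex;
- $\int y^Tg\,dt$ is strictly pseudoconvex unless $y\equiv0$;
- $\int z^T(h-\dot x)\,dt$ is quasiconvex.

(a) If $r>0$, some multiplier extends to a verification function that is affine in $(x,c)$.

(b) If $r=0$ and $y\not\equiv0$, there is no other feasible pair.

(c) If $r=0$ and $y\equiv0$, then $(\bar x,\bar u)$ need not be optimal.

**Proof:** Up to a constant, the three functionals have integrands $f$, $y^Tg$ and $z^Th+\dot z^Tx$. Let $\Delta_i(t,\zeta)$ be the increment of the $i$-th integrand when $(\bar x(t),\bar u(t))$ is displaced by $\zeta$. Let $\Lambda_i(t,\zeta)$ be its linear part. By (4) and (5), $r\Lambda_1+\Lambda_2+\Lambda_3=0$.

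(a) If $\Lambda_3\equiv0$, replace $z$ by $0$, which leaves a multiplier. We claim that $\Delta_i\ge\Lambda_i$ at all interior times where $\bar u,y,\dot z$ are continuous. Suppose that $\Delta_i(t_0,\zeta_0)<\Lambda_i(t_0,\zeta_0)$. Let $\zeta_\varepsilon$ be uniformly bounded smooth variations supported in $[t_0,t_0+\varepsilon]$ and equal to $\zeta_0$ except on a part of length $o(\varepsilon)$.

If $\Lambda_i\equiv0$, the functional is pseudoconvex or zero, so $\int\Delta_i\ge0$ for every variation. The variation $\zeta_\varepsilon$ contradicts this.

Otherwise, choose a smooth variation $\zeta^*$ vanishing at $a$ and $b$ with $\int\Lambda_i(t,\zeta^*)\,dt=1$. Choose $s$ with $-\Lambda_i(t_0,\zeta_0)<s<-\Delta_i(t_0,\zeta_0)$. For the variation $\zeta_\varepsilon+\varepsilon s\zeta^*$ and small $\varepsilon$,
$$\int\Lambda_i=\varepsilon(\Lambda_i(t_0,\zeta_0)+s)+o(\varepsilon)>0,\qquad\int\Delta_i=\varepsilon(\Delta_i(t_0,\zeta_0)+s)+o(\varepsilon)<0.$$
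This is incompatible with pseudoconvexity and with quasiconvexity, so the claim holds.

Put $W=r(c-\bar c(t))+z(t)^T(x-\bar x(t))$. On $G$,
$$\mathcal LW=r\Delta_1+\Delta_3\ge-\Lambda_2\ge-\Delta_2=-y^Tg\ge0.$$
Condition (13) holds because $r>0$.

(b) Another feasible pair would have $\int\Delta_2\le0$ and $\int\Delta_3=0$. Then $\int\Lambda_2<0$ and $\int\Lambda_3\le0$, contrary to $\Lambda_2+\Lambda_3=0$.

(c) Take $f=u^2$, $h=0$, $g=x^2+u^2-4$, $\alpha=\beta=0$, $\bar u\equiv1$ and $(r,y,z)=(0,0,1)$. ∎

Thus case (c) has to be excluded from [1, Theorem 1]. In its remaining abnormal case there are no competing processes.

**Example 1 (An abnormal optimum with competitors).** Let $I=[0,1]$, $h=u^2(1-u)^2$, $f=u$, $u^2\le1$ and $\alpha=\beta=0$. The feasible controls are those with values in $\{0,1\}$. At $\bar u\equiv0$, condition (5) forces $r=0$.

Put $c^-=\max\{-c,0\}$ and $W=x-(c^-)^2/(1+t)$. With $s=c^-/(1+t)$,
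$$\mathcal LW=s^2+2su+u^2(1-u)^2.$$
This is nonnegative for $u\ge0$, and at least $(s+u)^2$ for $u<0$. Also $W(1,0,c)=-c^2/2<0$ for $c<0$. So the multiplier $(0,0,1)$ extends to $W$, and Theorem 1 applies. The nonoptimal control $u\equiv1$ has the same multiplier and satisfies (8). Hence no condition that makes all extremals optimal can hold here.

In the next two examples $I=[0,3]$, $\alpha=\beta=0$, the control is scalar, and
$$\dot x_1=\chi_1(t)u,\qquad\dot x_2=\chi_2(t)Q(x_1),\qquad f=u^2+\chi_2(t)P(x_1).$$
The functions $\chi_1,\chi_2\ge0$ are smooth. The first is symmetric about $3/2$, vanishes exactly on $[1,2]$, and has $\int_0^1\chi_1=1$. The second is supported in $[1,2]$ and has integral $1$. We impose $u^2\le C$ and $|x|^2\le C$ with $C$ large, so that (H1) and (H2) hold at the optima below. On $[1,2]$ the state $x_1$ has a constant value $s$, and $x_2(3)=Q(s)$.

**Example 2 (Corank two fails).** Let $x_2\in\mathbb R^2$, $P(s)=s$ and $Q(s)=\exp(-1/s^2)(\cos\frac1s,\sin\frac1s)$, with $Q(0)=0$. Feasibility forces $s=0$, so $\bar u\equiv0$ is the unique relaxed optimum. Condition (5) gives $z_1=0$ outside $(1,2)$, and then (4) gives $r=0$. The multipliers are exactly those with $r=0$, $y=0$, $z_1=0$ and $z_2$ a nonzero constant. They span a plane.

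For small $s<0$, let $u$ equal $s$, $\sqrt{-s-2s^2}$ and $-s$ on the three unit intervals. This process has cost $0$ and ends at $(0,Q(s))$. So any verification function satisfies
$$W(3,(0,Q(s)),0)\ge W(0,0,0)=W(3,0,0).$$
As $s\to0^-$, the vectors $Q(s)$ take every direction infinitely often. Hence $W_{x_2}(3,0,0)=0$, and no multiplier extends.

**Example 3 (Uniqueness is needed).** Let $x_2\in\mathbb R$, $Q(s)=s(s^2-1)^2$ and $P(s)=-4s^2$. Put $m_0=\int_0^1\chi_1^2\ge1$. For $|s|\le2$ and $x_1(3)=0$, the least cost is $(2/m_0-4)s^2$. It is attained only by the control equal to $s\chi_1/m_0$, $0$ and $-s\chi_1/m_0$ on the three intervals. So there are two optimal processes, with $s=\pm1$.

At either of them, (4) and (5) give $4rs/m_0=8rs$. Hence $r=0$ and $z_1=0$, and (H3) holds. For $|s|$ slightly above $1$, the cost can be raised to $\bar J$ by using the control on $[1,2]$. This gives end points $(0,Q(s),\bar J)$ with $Q(s)$ arbitrarily small and of either sign. As in Example 2, no multiplier extends.

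## 4. Fritz John Type Duality

We associate with (CP) the following dual.

**(FD):** Maximize $\ell$ over $\ell\in\mathbb R$ and $W\in C^1(I\times\mathbb R^{n+1})$, subject to (12) and
$$W(b,\beta,c)<W(a,\alpha,0)\quad\text{for all }c<\ell, \tag{17}$$
$$(W_x,W_c)(b,\beta,\ell)\ne0. \tag{18}$$

Condition (18) corresponds to (7). Restricting to $W=c+S(t,x)$ corresponds to setting $r=1$ and gives a dual of the kind studied in [10,11].

**Theorem 3 (Weak Duality):** If a feasible process, ordinary or relaxed, has cost $J$ and $(\ell,W)$ is feasible for (FD), then $J\ge\ell$.

**Proof:** Combine (14) and (17). ∎

**Theorem 4 (Strong Duality):** Assume (H1)–(H3), and let $(\bar x,\bar u)$ be the unique optimal relaxed process. Then (FD) has an optimal solution, and its value is $\bar J$.

If the multiplier of Theorem 2 is abnormal, there is no exact Lipschitz Krotov function. That is, no locally Lipschitz $S(t,x)$ with $S(a,\alpha)-S(b,\beta)=\bar J$ makes $c+S(t,x)$ nondecreasing along all relaxed processes.

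**Proof:** With $W$ from Theorem 2, the pair $(\bar J,W)$ is feasible for (FD). It is optimal by Theorem 3.

A function $S$ as described would give $c\ge\bar J-C|x-\beta|$ for all $(x,c)\in E$. If $r=0$, then $\kappa\perp\nabla\varphi(\bar e)$. By the last assertion of Proposition 3, $E$ then contains points $(\beta+o(s),\bar J-s+o(s))$ as $s\downarrow0$. These violate the inequality. ∎

**Theorem 5 (Converse Duality):** Under the hypotheses of Theorem 4, let $(\ell,W)$ be any optimal solution of (FD). Then $\ell=\bar J$, and a Fritz John multiplier satisfying (8) extends to $W$.

**Proof:** Theorem 4 gives $\ell=\bar J$. As in Theorem 1, $W$ is constant along $\bar\xi$ and $\mathcal LW=0$ along $(\bar\xi,\bar u)$ almost everywhere. Put $\psi(t)=W_\xi(t,\bar\xi(t))$.

Let $\xi(t;\xi_0)$ be the trajectory of $\bar X$ from $\xi_0$ near $\bar\xi(a)$. The function $W(t,\xi(t;\xi_0))-W(a,\xi_0)$ is nonnegative and vanishes at $\xi_0=\bar\xi(a)$. Differentiating there gives $M(t,a)^T\psi(t)=\psi(a)$. Hence $\dot\psi=-A^T\psi$, and $\psi=(z,r)$ with $r$ constant.

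Conditions (18), (17) and (12) give $\psi\ne0$, $r\ge0$ and (8) respectively. Proposition 1(d) completes the proof. ∎

## 5. Mathematical Programming Problems

The static counterpart of (CP) is

**(CP$_0$):** Minimize $f(u)$ subject to $g(u)\le0$ and $h(u)=0$.

Its Fritz John multipliers are the constant triples satisfying (5)–(7). Proposition 3 yields a nonlinear Fritz John Lagrangian for this problem.

**Corollary 2:** Let $U=\{u:g(u)\le0\}$ be compact, and let $\bar u$ be feasible. Suppose that the active gradients of $g$ at $\bar u$ are linearly independent, and that the Fritz John multipliers at $\bar u$ lie on one line. Then $\bar u$ is the unique optimal solution if and only if there are a multiplier $(r,y,z)$ and $\varphi\in C^1(\mathbb R^{n+1})$ such that
$$\varphi(0,f(\bar u))=0,\qquad\nabla\varphi(0,f(\bar u))=(z,r),$$
$$\varphi(h(u),f(u))>0\ \text{ for }u\in U\setminus\{\bar u\},\qquad\varphi(0,c)<0\ \text{ for }c<f(\bar u).$$

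**Proof:** Given $\varphi$, any other feasible $u$ has $\varphi(0,f(u))>0$, so $f(u)>f(\bar u)$.

Conversely, put $E=F(U)+\mathbb R_+\kappa$ and $\bar e=F(\bar u)$. Take $\Theta$ and its inverse $k$ at $\bar u$, as in Proposition 1. Then $\Theta$ maps a neighbourhood of $\bar u$ in $U$ onto a convex set $D$, namely the part of a small ball about $\bar\theta=\Theta(\bar u)$ where the active coordinates are nonpositive. Put $\mathcal P=D\times[0,1]$ and
$$e(\theta,s)=F(k(\theta))+s\kappa,\qquad w(\theta,s)=(F\circ k)'(\bar\theta)(\theta-\bar\theta)+s\kappa.$$
Let $\mathcal P_\varepsilon$ be the part of $\mathcal P$ within $\varepsilon$ of $(\bar\theta,0)$.

Conditions (A1) and (A3) hold because $e$ is $C^1$. Condition (A2) follows from compactness and uniqueness. Each nonzero vector in (A4) is the part $(z,r)$ of a multiplier, so (A4) holds. Proposition 3 now gives $\varphi$. The sign conditions follow because $F(u)\ne\bar e$ for $u\in U\setminus\{\bar u\}$.

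Write $\nabla\varphi(\bar e)=(z,r)$. Then $r\ge0$ by (10). Since $\bar u$ minimizes $\varphi\circ F$ on $U$, the Karush-Kuhn-Tucker conditions for that problem supply $y$. ∎

## 6. Conclusion

The generalized convexity hypotheses of [1] have been replaced by the requirement that a Fritz John multiplier extend to a verification function. This requirement is always sufficient. Under compactness and the rank condition on the mixed constraints, it is also met by every unique relaxed minimizer of corank one that is an ordinary process. This includes abnormal minimizers, for which no Lipschitz Krotov function exists, and it gives attainment in a Fritz John type dual. The converse can fail in corank two, or when there are two minimizers. It does not cover active pure state constraints or problems with a relaxation gap.
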